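# A short proof of the stability time step theorem for explicitly integrated Galerkin reduced-order models

Claude

*Autonomous unpublished manuscript*

Bach, Song, Erhart and Duddeck showed that Galerkin projection cannot decrease the critical time step of the central difference method for a linearized structural model with non-negative Rayleigh damping. They also gave a formula for the critical step of the reduced model. This work proves both statements from one observation: a non-real eigenvalue of the amplification matrix never lies outside the unit disc. Stability therefore means that a symmetric matrix polynomial is positive definite on two real half-lines, and this property passes to every subspace. The comparison of the two critical steps needs no modal decomposition, no eigenvalue interlacing and no formula for either step. With stability measured by the spectral radius, it holds for all symmetric system matrices with positive definite mass and positive semi-definite damping. The formula for Rayleigh damping follows by evaluating the polynomial at $-1$.

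## 1. INTRODUCTION

The cost of an explicit structural dynamics simulation depends directly on the largest stable time step. Projection-based reduced-order models (ROMs) have long been seen to tolerate larger steps than the full-order models (FOMs) from which they are built [1, 2]. Bach et al. [3, section 5.5] turned this observation into a theorem for Galerkin ROMs and the central difference method. They assume a positive diagonal mass matrix, a symmetric positive semi-definite stiffness matrix and Rayleigh damping with non-negative coefficients. Their theorem states that the critical step of the ROM is at least that of the FOM, and expresses it through the largest reduced eigenvalue.

The proof in [3] has four stages. It decouples both models into modes, and quotes from [4] the stability limit of a damped mode, which rests on the Routh–Hurwitz criterion. It then extends the Poincaré separation theorem to mass-orthonormal bases. Finally, it differentiates the modal limit to show that it decreases with frequency. The last two stages can be shortened, but this route still determines both critical steps before comparing them. A recent counterpart for incompressible flows [5] also relies on separation theorems.

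Another route is suggested by the energy method of Hughes and Liu [6], which gives a sufficient stability condition in the form of a matrix inequality. Li, Sarris and Triverio [7] used the fact that projection preserves such inequalities to construct stable reduced models in electromagnetics. Comparing exact critical steps in this way requires a discrete energy identity and, in addition, a proof that the condition is necessary.

This work replaces these ingredients by a single definiteness test, Theorem 1. Its proof uses only the product of the roots of a quadratic and the continuity of the smallest eigenvalue of a symmetric matrix. The comparison follows at once, by the projection argument of [7], and the formula takes one further identity. Reducing a quadratic eigenvalue problem to a scalar quadratic is a classical device [8, 9], and definiteness along the real axis has been used to bound decay rates in continuous time [10]. The contribution here is the short derivation.

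No result of [3] is used. The comparison is obtained without Rayleigh damping, an extension which [3] suggests on the basis of numerical experiments. As in [3], all statements concern the linearized equations and a constant time step.

**Notation.**
Bold letters denote matrices and vectors, $\mathbf u^*$ is the conjugate transpose of $\mathbf u$, and $\rho(\cdot)$ is the spectral radius. For a real symmetric matrix, $\mathbf S\succ0$ means positive definite and $\mathbf S\succeq0$ means positive semi-definite. The time step is written $h=\Delta t>0$.

## 2. CENTRAL DIFFERENCE INTEGRATION OF THE LINEARIZED EQUATIONS

The FOM is the system $\mathbf M\ddot{\mathbf x}+\mathbf C\dot{\mathbf x}+\mathbf K\mathbf x=\mathbf f_{\rm ext}$. Throughout, we assume that

$$\mathbf M,\mathbf C,\mathbf K\in\mathbb R^{m\times m}\ \text{are symmetric},\qquad \mathbf M\succ0,\qquad \mathbf C\succeq0. \tag{1}$$

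We use the central difference scheme of [3, equation (13)], in which the velocity in the damping term lags by half a step. The difference of two numerical solutions with the same load satisfies

$$\mathbf M(\mathbf x^{n+1}-2\mathbf x^n+\mathbf x^{n-1})+h\,\mathbf C(\mathbf x^n-\mathbf x^{n-1})+h^2\,\mathbf K\mathbf x^n=\mathbf 0. \tag{2}$$

The amplification matrix $\mathbf A$ maps $(\mathbf x^n,\mathbf x^{n-1})$ to $(\mathbf x^{n+1},\mathbf x^n)$. An eigenvector with eigenvalue $z$ must have the form $(z\mathbf u,\mathbf u)$ with $\mathbf u\neq\mathbf 0$, and its image is $(z^2\mathbf u,z\mathbf u)$. By (2), the eigenvalues of $\mathbf A$ are therefore exactly those $z\in\mathbb C$ for which

$$\mathbf Q(z)=(z-1)^2\,\mathbf M+h(z-1)\,\mathbf C+h^2z\,\mathbf K \tag{3}$$

is singular.

**Definition.** *(Stable and critical time steps)*
*A step $h$ is stable if $\rho(\mathbf A)\le1$. The critical time step $\Delta t_{\rm crit}\in[0,\infty]$ is the supremum of all $\tau\ge0$ such that every $h\in(0,\tau]$ is stable.*

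This is the threshold computed in [3, section 3.3]. Section 4.3 confirms that, for the physically stable systems considered there, requiring bounded solutions gives the same threshold.

## 3. LINEAR STABILITY AS A DEFINITENESS PROPERTY

**Theorem 1.** *(Definiteness test)*
*Assume (1), and let $R\ge1$. Then $\rho(\mathbf A)\le R$ if and only if $\mathbf Q(s)\succ0$ for all real $s$ with $|s|>R$.*

*Proof.* Let $z$ be a non-real eigenvalue of $\mathbf A$, and choose $\mathbf u$ with $\mathbf Q(z)\mathbf u=\mathbf 0$ and $\mathbf u^*\mathbf M\mathbf u=1$. The monic quadratic $s\mapsto\mathbf u^*\mathbf Q(s)\mathbf u$ has real coefficients, so its roots are $z$ and $\bar z$. Their product is its constant term:

$$|z|^2=1-h\,\mathbf u^*\mathbf C\mathbf u\le1. \tag{4}$$

Hence $\rho(\mathbf A)\le R$ if and only if $\mathbf Q(s)$ is nonsingular on the two real half-lines $|s|>R$. The smallest eigenvalue of the symmetric matrix $\mathbf Q(s)$ is continuous in $s$. It is positive for large $|s|$, because $\mathbf Q(s)/s^2\to\mathbf M$. So $\mathbf Q$ is nonsingular along a whole half-line if and only if it is positive definite along it. □

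This is all that the comparison of the ROM with the FOM requires. To compute the critical step, it is enough to test one point.

**Corollary.** *Assume (1) and $\mathbf K\succeq0$. Then $h$ is stable if and only if*

$$\mathbf Q(-1)=4\mathbf M-2h\,\mathbf C-h^2\,\mathbf K\succeq0. \tag{5}$$

*Proof.* Apply Theorem 1 with $R=1$. If $h$ is stable, letting $s\uparrow-1$ gives (5). Conversely, comparing the coefficients of $\mathbf M$, $\mathbf C$ and $\mathbf K$ shows that

$$\mathbf Q(\pm s)=(s-1)^2\,\mathbf M+h(s-1)\,\mathbf C+s\,\mathbf Q(\pm1). \tag{6}$$

Since $\mathbf Q(1)=h^2\mathbf K\succeq0$, condition (5) makes the right-hand side positive definite for both signs and all $s>1$. □

The strict form of (5) is the condition that the energy method [6] yields for this scheme. For $m=1$, the corollary is an instance of the classical root test for a real quadratic [11].

## 4. NUMERICAL STABILITY OF GALERKIN REDUCED-ORDER MODELS

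### 4.1. Reduced system matrices

Let $\mathbf V_M\in\mathbb R^{m\times k}$, $1\le k\le m$, be any basis with $\mathbf V_M^T\mathbf M\mathbf V_M=\mathbf I$. The Galerkin ROM has the matrices

$$\mathbf M_r=\mathbf I,\qquad \mathbf C_r=\mathbf V_M^T\mathbf C\mathbf V_M,\qquad \mathbf K_r=\mathbf V_M^T\mathbf K\mathbf V_M. \tag{7}$$

The map $\mathbf S\mapsto\mathbf V_M^T\mathbf S\mathbf V_M$ restricts a quadratic form to a subspace, so it preserves symmetry and positive (semi-)definiteness. The ROM thus satisfies (1), and section 3 applies to its amplification matrix $\mathbf A_r$ and its polynomial

$$\mathbf Q_r(s)=\mathbf V_M^T\,\mathbf Q(s)\,\mathbf V_M. \tag{8}$$

### 4.2. Stability theorem

The main theorem of [3] is contained in the following statement, as the case of diagonal $\mathbf M$, $\mathbf K\succeq0$ and Rayleigh coefficients $a_1,a_2\ge0$.

**Theorem 2.** *(Critical time step of Galerkin ROMs)*
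*Assume (1), and integrate both the FOM and the ROM (7) with the scheme (2).*

*(i) For every $h>0$ we have $\rho(\mathbf A_r)\le\max\{1,\rho(\mathbf A)\}$. In particular, every stable step of the FOM is stable for the ROM, and*

$$\Delta t_{\rm crit}^{ROM}\ge\Delta t_{\rm crit}^{FOM}. \tag{9}$$

*(ii) Suppose in addition that $\mathbf K\succeq0$ and $\mathbf C=a_1\mathbf M+a_2\mathbf K$ with $a_2\ge0$. Let $\mu$ be the largest eigenvalue of $\mathbf K_r$. Then $h$ is stable for the ROM if and only if $h\le\Delta t_{\rm crit}^{ROM}$. For $\mu>0$,*

$$\Delta t_{\rm crit}^{ROM}=\frac{2}{\sqrt\mu}\left(\sqrt{\xi^2+1}-\xi\right),\qquad \xi=\frac{a_1}{2\sqrt\mu}+\frac{a_2\sqrt\mu}{2}. \tag{10}$$

*For $\mu=0$ the critical step is $2/a_1$, read as $\infty$ if $a_1=0$.*

*Proof.* (i) Put $R=\max\{1,\rho(\mathbf A)\}$. By Theorem 1, $\mathbf Q(s)\succ0$ for all real $s$ with $|s|>R$. By (8), the same holds for $\mathbf Q_r(s)$. Theorem 1 then gives $\rho(\mathbf A_r)\le R$.

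(ii) The smallest eigenvalue of $\mathbf Q_r(-1)=(4-2ha_1)\mathbf I-(2ha_2+h^2)\mathbf K_r$ is

$$4-2h(a_1+a_2\mu)-h^2\mu. \tag{11}$$

By the corollary, $h$ is stable exactly when this number is non-negative. For $\mu>0$ it equals $4(\xi^2+1)-(h\sqrt\mu+2\xi)^2$, which gives (10). For $\mu=0$ it equals $4-2ha_1$, where $a_1\ge0$ because $\mathbf C_r=a_1\mathbf I\succeq0$. □

In the notation of [3], $\mathbf V_M=\mathbf M^{-1/2}\mathbf V$, so $\mu$ is the largest eigenvalue of $\mathbf V^T\mathbf M^{-1/2}\mathbf K\mathbf M^{-1/2}\mathbf V$. Equations (9) and (10) are thus equations (75) and (76) of that work. The choice $k=m$, $\mathbf V_M=\mathbf M^{-1/2}$ is only a change of coordinates, so part (ii) also gives the critical step of the FOM.

### 4.3. Remarks on the definition and the assumptions

*a. Bounded solutions.* Stability may also be defined by requiring all solutions of (2) to be bounded. This notion is applied in [3] only to physically stable systems. In the setting of part (ii), such systems have $a_1>0$ or $\mathbf K\succ0$. Otherwise $\mathbf K$ has a null vector $\mathbf v\ne\mathbf 0$, the assumption $\mathbf C\succeq0$ forces $a_1=0$, and $\mathbf x(t)=t\mathbf v$ is an unbounded free motion.

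If $a_1>0$ or $\mathbf K\succ0$, both definitions give the same critical step. It suffices to check this for the ROM, since $k=m$ is allowed. Above the critical step, $\rho(\mathbf A_r)>1$ and some solution is unbounded. Below it, (11) is positive, so $\mathbf Q_r(-1)\succ0$. In an eigenbasis of $\mathbf K_r$, with eigenvalues $\mu_j$, the scheme consists of scalar recurrences with the characteristic polynomials

$$q_j(z)=(z-1)^2+h(a_1+a_2\mu_j)(z-1)+h^2\mu_jz.$$

Their roots are eigenvalues of $\mathbf A_r$ and lie in the closed unit disc. An unbounded solution would need a double root on the unit circle, which must be $\pm1$ because $q_j$ is real. However, $q_j(-1)>0$, and a double root at $1$ would give $\mu_j=a_1=0$, which has been excluded. Hence (9) and (10) hold for these systems under either definition.

*b. Sign of $a_2$.* Formula (10) can fail without the condition $a_2\ge0$, which is also imposed in [3, section 5.4]. Take $\mathbf M=\mathbf I$, $\mathbf K=\operatorname{diag}(1,4,4)$ and $\mathbf C=4\mathbf M-\mathbf K\succeq0$, and retain the first two coordinates. Then (10) returns $1$. But $\mathbf Q_r(-1)=\operatorname{diag}(4-6h-h^2,\,4-4h^2)$, so the true critical step is $\sqrt{13}-3<1$. Part (i) is unaffected.

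## 5. CONCLUSIONS

The stability theorem of Bach et al. was derived directly from the central difference recurrence. For symmetric system matrices with positive definite mass and positive semi-definite damping, every eigenvalue outside the unit disc is real. Stability is then a definiteness property, which Galerkin projection preserves. This gives the comparison of the critical steps without assuming Rayleigh damping. It also shows that an unstable ROM cannot have a larger spectral radius than its FOM. For positive semi-definite stiffness and non-negative Rayleigh damping, the critical step is read off from the smallest eigenvalue of $\mathbf Q_r(-1)$.

---

[1] E. Gutiérrez, J. J. L. Cela. Improving explicit time integration by modal truncation techniques. *Earthquake Engineering & Structural Dynamics.* 1998; 27(12):1541–1557.

[2] P. Krysl, S. Lall, J. E. Marsden. Dimensional model reduction in non-linear finite element dynamics of solids and structures. *International Journal for Numerical Methods in Engineering.* 2001; 51:479–504.

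[3] C. Bach, L. Song, T. Erhart, F. Duddeck. Stability conditions for the explicit integration of projection based nonlinear reduced-order and hyper reduced structural mechanics finite element models. arXiv:1806.11404; 2018.

[4] T. Belytschko, W. K. Liu, B. Moran, K. I. Elkhodary. *Nonlinear Finite Elements for Continua and Structures.* Wiley; 2nd ed. 2014.

[5] J. Plana-Riu, H. Rosenberger, B. Sanderse, F. X. Trias. Stable self-adaptive timestepping for reduced order models for incompressible flows. *Journal of Computational Physics.* 2026; 563:115104. arXiv:2512.04592.

[6] T. J. R. Hughes, W. K. Liu. Implicit-explicit finite elements in transient analysis: stability theory. *Journal of Applied Mechanics.* 1978; 45(2):371–374.

[7] X. Li, C. D. Sarris, P. Triverio. Structure-preserving reduction of finite-difference time-domain equations with controllable stability beyond the CFL limit. arXiv:1406.7042; 2014.

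[8] R. J. Duffin. A minimax theory for overdamped networks. *Journal of Rational Mechanics and Analysis.* 1955; 4:221–233.

[9] F. Tisseur, K. Meerbergen. The quadratic eigenvalue problem. *SIAM Review.* 2001; 43(2):235–286.

[10] K. Veselić. Energy decay of damped systems. arXiv:math/0312376; 2003.

[11] E. I. Jury. *Theory and Application of the z-Transform Method.* Wiley; 1964.
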